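# Worst-Case Counterfactual Error of Learned Structural Causal Models: Sharp Bounds and (In-)approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasr-Esfahany and Kıcıman (2023) showed that Deep Structural Causal Models (DSCMs) with multi-dimensional exogenous variables are not counterfactually identifiable. They proposed measuring a learned model's worst-case counterfactual error by training a second model to disagree with it. We determine how far both contributions can be taken. For a bijective mechanism, the worst-case squared error lies between $2\sigma^2$ and $4\sigma^2$, where $\sigma^2$ is the conditional variance of the outcome. We prove that telling the two ends of this interval apart is NP-hard, even for a binary parent and a single coupling layer. Hence the factor 2 obtained by reporting the variance is optimal. For flows with bi-Lipschitz distortion at most $L$, we prove that the smallest possible worst-case error of a query is $(2+\Theta(1/L))\sigma^2$, with constants independent of the dimension.

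**Keywords:** Counterfactual Inference, Deep Structural Causal Models, Hardness of Approximation, Transport Inequalities

## 1 Introduction

A counterfactual query asks what an observed unit would have experienced under different conditions, for instance how a patient's scan would have looked under another therapy. DSCMs answer such queries with conditional generative models fitted to observational data (Pawlowski et al., 2020).

A perfect fit does not make the answers correct. Nasr-Esfahany and Kıcıman (2023) rotate the Gaussian exogenous variable for some values of the parents, which changes the counterfactuals and preserves the data distribution. Since a small error may be acceptable, they also give a two-step method. It fits one model, and then searches for an equally well-fitting model whose counterfactuals are as different as possible. Two questions remain. How small can the worst-case error be? How accurately can any efficient method compute it?

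In this work, we answer both for bijective mechanisms and squared error. An elementary argument confines the error to $[2\sigma^2,4\sigma^2]$ (Section 5.1). For well-conditioned flows we raise the lower end by a term of order $\sigma^2/L$ (Section 5.2), and we construct flows showing that this order is sharp (Section 5.3). We then prove that no polynomial-time method narrows the general interval unless P = NP (Section 5.4). Section 6 describes what can be computed instead.

## 2 Background

**Notation:** $U\sim\mathcal N(0,I_d)$ is the exogenous variable, with $d\ge2$. The variance of a random vector is the trace of its covariance. $W_2$ is the quadratic Wasserstein distance. The letters $c,C$, with or without subscripts, denote positive absolute constants.

### 2.1 Generation Mechanisms

We study one node $Y=f(U,\boldsymbol T)$. Its parents $\boldsymbol T$ take finitely many values and are independent of $U$. Each $f_t=f(\cdot,t)$ is a measurable bijection onto its image. The law $P_t$ of $f_t(U)$ has finite variance $\sigma_t^2$.

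**Definition 1** (Distortion). A bijection $f:\mathbb R^d\to\mathbb R^d$ is an *$L$-flow* if $\mathrm{Lip}(f)\,\mathrm{Lip}(f^{-1})\le L$.

### 2.2 Worst-Case Counterfactual Error

Given evidence $(s,y)$ and intervention $t$, the learned model predicts $f_t(f_s^{-1}(y))$. Let $\mathbb S$ be a distribution over queries $(s,t)$.

Consider any ground truth without confounding that has the same conditional laws. It has potential outcomes $Y_t\sim P_t$, so each $U_t=f_t^{-1}(Y_t)$ is standard Gaussian. Conversely, every coupling $(U_t)_t$ of standard Gaussians defines such a ground truth.

**Definition 2** (Worst-case error). With the supremum taken over these couplings, set
$$
\mathcal E=\sup\sum_{s,t}\mathbb S(s,t)\,E|f_t(U_s)-f_t(U_t)|^2,
\qquad
\sigma^2=\sum_{s\ne t}\mathbb S(s,t)\,\sigma_t^2 .
$$

This is the target of the two-step method with mean squared error as its disagreement loss. Requiring the second model to be bijective does not change it.

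**Lemma 3.** The supremum is unchanged if we allow only mechanisms $f_t\circ\phi_t$, where each $\phi_t$ is a diffeomorphism preserving $\mathcal N(0,I_d)$.

*Proof.* Every coupling can be written as $U_t=\phi_t(U)$ with measurable, measure-preserving $\phi_t$. For $d\ge2$, every measure-preserving map of the cube is an $L^2$ limit of measure-preserving diffeomorphisms (Brenier and Gangbo, 2003). Conjugating by the coordinatewise Gaussian CDF gives Gaussian-preserving diffeomorphisms $\phi_s^n\to\phi_s$ in probability. Approximating $f_t$ in $L^2$ by bounded continuous functions shows that $f_t\circ\phi_s^n\to f_t\circ\phi_s$ in $L^2$. ∎

## 3 Related Work

Counterfactuals of bijective mechanisms can be identified under further assumptions, such as auxiliary variables (Nasr-Esfahany et al., 2023) or an optimal transport structure (Ribeiro et al., 2025). Without them, Braun et al. (2026) describe all data-consistent counterfactual maps and show that any single unit can be assigned any counterfactual. That pointwise statement does not quantify the average error. Balestriero et al. (2026) prove a two-point minimax bound for particular model classes, whereas our lower bounds hold for every individual model. Melnychuk et al. (2023) bound scalar counterfactuals under a curvature assumption.

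For scalar outcomes, bounding treatment-effect variance over couplings is classical (Heckman et al., 1997). The interval in Proposition 4(a) is an elementary observation of this kind, and our main results are Theorems 5, 8 and 9.

Optimal transport is known to be hard with many marginals (Altschuler and Boix-Adserà, 2021), and #P-hard for product distributions (Taşkesen et al., 2023). Our reduction has two marginals and gives an optimal constant factor. It builds on Håstad (2001) and on the sparsification of Trevisan (2001).

## 4 Motivation

Let $T$ be binary, fix the query $(s,t)=(0,1)$, and consider
$$
Y=(e^{\lambda U^1},e^{\lambda U^2}),\qquad U=(U^1,U^2),\quad\lambda>0 .
$$
The covariance of two copies of a scalar variable is smallest when they are oppositely ordered. The half-turn $u\mapsto-u$ is therefore a worst case. Each coordinate has variance $e^{\lambda^2}(e^{\lambda^2}-1)$ and minimal covariance $1-e^{\lambda^2}$, so
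$$
\mathcal E=2(1+e^{-\lambda^2})\,\sigma^2 .
$$
The ratio $\mathcal E/\sigma^2$ takes every value in $(2,4)$. It is large for nearly symmetric outcomes and small for skewed ones. In high dimension, a near-symmetry of the outcome can encode the solution of an NP-hard problem.

## 5 Worst-Case Counterfactual Error

### 5.1 General Bijective Generation Mechanisms

**Proposition 4.**

(a) $2\sigma^2\le\mathcal E\le4\sigma^2$.

(b) If every $f_t$ is an $L$-flow, the mechanisms $f_t\circ R_t$, with independent uniformly random rotations $R_t$, have expected error at least $2(1-L^2/d)\sigma^2$.

*Proof.* (a) Both $f_t(U_s)$ and $f_t(U_t)$ have law $P_t$. Their mean squared distance is at most $4\sigma_t^2$, and it equals $2\sigma_t^2$ when they are independent.

(b) Rescale so that $\mathrm{Lip}(f_t)=1$. Given $|U|$, the vectors $R_sU$ and $R_tU$ are independent for $s\neq t$. The expected error is thus $2\sigma_t^2-2\,\mathrm{Var}\,r(|U|)$, where $r(\rho)$ is the average of $f_t$ on the sphere of radius $\rho$. Since $r$ is 1-Lipschitz, $\mathrm{Var}\,r(|U|)\le\mathrm{Var}|U|\le1$. For an independent copy $U'$, we also have $\sigma_t^2=\frac12E|f_t(U)-f_t(U')|^2\ge d/L^2$. ∎

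Rotations preserve Lipschitz constants. When $d\gg L^2$, imposing the same Lipschitz bounds on the second model therefore leaves the interval essentially unchanged.

### 5.2 A Lower Bound for Well-Conditioned Mechanisms

Call $\mathbb S$ *split* if evidence and intervention lie in two disjoint sets of parent values, as in the rotation counterexample. A single query $(s,t)$ with $s\ne t$ is split.

**Theorem 5.** If $\mathbb S$ is split and every $f_t$ is an $L$-flow, then
$$
\mathcal E\ \ge\ \Big(2+\frac1{2L}\Big)\sigma^2 .
$$

For a law $P$ with mean $m$, define
$$
\Gamma(P)=\max\,E\big[-\langle Y-m,Y'-m\rangle\big],
$$
where the maximum is over couplings of $P$ with itself. For split $\mathbb S$, we can give all evidence values the same exogenous variable and optimize each intervention separately. Hence
$$
\mathcal E=2\sigma^2+2\sum_{s,t}\mathbb S(s,t)\,\Gamma(P_t).\tag{1}
$$

We bound $\Gamma$ in two ways. The first uses only the Lipschitz constant of $f$. Its proof represents $Y$ as a Brownian martingale, a device used for transport estimates by, among others, Eldan et al. (2020).

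**Lemma 6.** Let $f$ be 1-Lipschitz, and let $Y=f(U)$ have law $P$ and covariance $\Sigma$. Then $\Gamma(P)\ge\operatorname{tr}(\Sigma^2)/16$.

*Proof.* Assume $EY=0$ and write $\Gamma=\Gamma(P)$. Talagrand's (1996) inequality states that $W_2^2(Q,\mathcal N)\le2\,\mathrm{KL}(Q\|\mathcal N)$ for the standard Gaussian $\mathcal N$. Lifting a density $dQ/dP$ through $f$ preserves its KL divergence, and $f$ contracts distances. Therefore
$$
W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)\quad\text{for all }Q.\tag{2}
$$

*A convex potential.* Kantorovich duality (Villani, 2003, Chapter 2) gives $P$-integrable functions $\varphi,\psi$ with values in $\mathbb R\cup\{+\infty\}$ such that
$$
\varphi(y)+\psi(y')\ge-\langle y,y'\rangle\ \text{ for all }y,y',\qquad E\varphi(Y)=0,\qquad E\psi(Y)=\Gamma .
$$
Averaging the inequality over $y\sim P$ shows that $\psi\ge0$. Define
$$
\Lambda(y)=\log E\,e^{-\langle y,Y\rangle-\psi(Y)},\qquad
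\frac{dQ_y}{dP}(y')=e^{-\langle y,y'\rangle-\psi(y')-\Lambda(y)} .
$$
Since $Y$ is sub-Gaussian, $\Lambda$ is finite, smooth and convex, with $\nabla^2\Lambda(y)=\mathrm{Cov}(Q_y)$. Jensen's inequality and the dual constraint give
$$
-\Gamma\le\Lambda\le\varphi.\tag{3}
$$
Using $\psi\ge0$ and then convexity,
$$
\mathrm{KL}(Q_y\|P)\le\langle y,\nabla\Lambda(y)\rangle-\Lambda(y)\le\Lambda(2y)-2\Lambda(y).\tag{4}
$$

*A martingale.* Let $B$ be a Brownian motion and $M_r=E[f(B_1)\mid\mathcal F_r]$ for $r\in[0,1]$. Then $dM_r=A_r\,dB_r$, where $A_r=E[Df(B_1)\mid\mathcal F_r]$, and
$$
\|A_r\|_{\rm op}\le1,\qquad E\int_0^1A_rA_r^\top dr=\Sigma .
$$
For every stopping time $\tau\le1$, Jensen's inequality and (3) give $E\Lambda(M_\tau)\le E\Lambda(Y)\le0$. Write $Q^r=Q_{M_r/2}$. By (2), (3) and (4),
$$
E\,W_2^2(Q^r,P)\le 2E\big[\Lambda(M_r)-2\Lambda(M_r/2)\big]\le4\Gamma.\tag{5}
$$

Let $\tau$ be the exit time of $M$ from a ball, capped at 1. Itô's formula and convexity give
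$$
\frac18E\int_0^\tau\operatorname{tr}\big(A_r^\top\mathrm{Cov}(Q^r)A_r\big)dr
=E\Lambda(M_\tau/2)-\Lambda(0)
\le\frac{E\Lambda(M_\tau)-\Lambda(0)}2\le\frac\Gamma2 .
$$
Letting the ball grow,
$$
E\int_0^1\operatorname{tr}\big(A_r^\top\mathrm{Cov}(Q^r)A_r\big)dr\le4\Gamma.\tag{6}
$$

*Comparison.* For $\|A\|_{\rm op}\le1$, the quantity $\operatorname{tr}(A^\top\mathrm{Cov}(Q)A)^{1/2}$ is the $L^2$ norm of $A^\top(X-EX)$ with $X\sim Q$. It is therefore 1-Lipschitz in $Q$ with respect to $W_2$, so
$$
\operatorname{tr}(A_r^\top\Sigma A_r)^{1/2}\le\operatorname{tr}\big(A_r^\top\mathrm{Cov}(Q^r)A_r\big)^{1/2}+W_2(Q^r,P).
$$
Take $L^2$ norms over $r$ and the Brownian path. The left side has norm $\operatorname{tr}(\Sigma^2)^{1/2}$. By (5) and (6), the right side has norm at most $4\sqrt\Gamma$. ∎

The second bound is a rescaling of a theorem of Fathi (2018): if $\mu$ is centered, then for every $\nu$,
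$$
W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\mathcal N)+2\,\mathrm{KL}(\nu\|\mathcal N).
$$

**Lemma 7.** If a law $P$ on $\mathbb R^d$ has finite variance and finite differential entropy $\mathsf h$, then $\Gamma(P)\ge d\,e^{2\mathsf h/d}/(2\pi e)$.

*Proof.* Both sides are translation invariant and scale quadratically. We may assume that $P$ is centered and $\mathsf h=\frac d2\log(2\pi e)$. Let $v$ be its variance and $P^-$ its reflection through the origin. Both laws have KL divergence $(v-d)/2$ from $\mathcal N$, and $W_2^2(P,P^-)=2v-2\Gamma(P)$. Fathi's inequality gives $\Gamma(P)\ge d$. ∎

*Proof of Theorem 5.* Fix $t$ and rescale so that $\mathrm{Lip}(f_t)=1$. Lemma 6 and the Cauchy–Schwarz inequality give $\Gamma(P_t)\ge\sigma_t^4/(16d)$.

Since $|\det Df_t|\ge L^{-d}$ almost everywhere, $P_t$ has entropy at least $\frac d2\log(2\pi e)-d\log L$. Lemma 7 gives $\Gamma(P_t)\ge d/L^2$.

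The geometric mean of these bounds is $\sigma_t^2/(4L)$. Substituting into (1) completes the proof. ∎

### 5.3 Sharpness of the Lower Bound

**Theorem 8.** For every $L\ge1$ there is an $L$-flow $f$, in dimension $O(L^2)$, such that the mechanism $f_t\equiv f$ satisfies $\mathcal E\le(2+C/L)\sigma^2$ for every $\mathbb S$.

The idea is to place the outcome near the cone of positive semidefinite matrices, where all inner products are nonnegative.

*Proof.* *An embedding.* For $Z\sim\mathcal N(0,1)$, let $a=E|Z|$ and $b=E\big||Z|-a\big|$, and set
$$
e(s)=\big(|s|-a,\ \big||s|-a\big|-b\big)\in\mathbb R^2 .
$$
This map is even and $\sqrt2$-Lipschitz, and $Ee(Z)=0$. It never vanishes and grows linearly, so $|e(s)|\ge c_0(1+|s|)$.

For $u\in\mathbb R^k$, let $h(u)=(u_i,e(u_i))_{i\le k}\in\mathbb R^{3k}$. Then
$$
|u-u'|\le|h(u)-h(u')|\le\sqrt3\,|u-u'|,\qquad|h(u)+h(u')|\ge c\,|u-u'|.\tag{7}
$$
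The last inequality follows coordinatewise from
$$
|e(s)+e(s')|\ge2c_0|s|-\sqrt2\,|s+s'|,\qquad|s-s'|\le2|s|+|s+s'| .
$$

Let $q(x)=xx^\top/|x|$, a lifting familiar from phase retrieval. If $\theta$ is the angle between $x$ and $x'$, then
$$
\|q(x)-q(x')\|_F^2=|x|^2+|x'|^2-2|x||x'|\cos^2\theta .
$$
This lies between $\min_\pm|x\pm x'|^2$ and $2|x-x'|^2$. By (7), the map $g=q\circ h$ embeds $\mathbb R^k$ in $\mathbb R^{3k\times3k}$ with absolute bi-Lipschitz constants.

*A flow.* We use the standard extension of an embedding by two shears. By Kirszbraun's theorem, $g^{-1}$ extends to a $C$-Lipschitz map $G:\mathbb R^{3k\times3k}\to\mathbb R^k$. For $(u,v)\in\mathbb R^k\times\mathbb R^{3k\times3k}$, define
$$
w=g(u)+v/k,\qquad f(u,v)=\big(u-G(w),\ w\big).
$$
This is the scaling $(u,v)\mapsto(u,v/k)$ followed by two additive coupling layers of bounded distortion. Hence $f$ is a $C_1k$-flow.

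*The error.* Let $(U,V)$ and $(U',V')$ be arbitrarily coupled standard Gaussian inputs. The first output block has norm $|G(g(U))-G(w)|\le C\|V\|_F/k$. Its second moment is bounded, so it contributes at least $-C$ to the centered inner product of the two outputs.

For the second block, put $X=h(U)$. This vector is centered, with $\mathrm{Cov}(X)\preceq3I$ and $|X|\ge c_0\sqrt k$. Four estimates control its contribution.

- Both $g(U)$ and $g(U')$ are positive semidefinite, so $\langle g(U),g(U')\rangle\ge0$.
- We have $0\preceq Eg(U)\preceq3I/(c_0\sqrt k)$, so $\|Eg(U)\|_F^2\le C$.
- We have $|\langle g(U),V'\rangle|\le|X|\,\|V'\|_{\rm op}$, and both factors have second moment $O(k)$. Thus $|E\langle g(U),V'/k\rangle|\le C$, and likewise for the other cross term.
- We have $|E\langle V/k,V'/k\rangle|\le9$.

It follows that the output law has $\Gamma\le C$. Its variance is at least $\mathrm{Var}\,g(U)\ge E|X|^2-C\ge k-C$.

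Taking $k=\lfloor L/C_1\rfloor$ proves the theorem for large $L$. For bounded $L$, the identity map suffices after enlarging $C$. ∎

### 5.4 Inapproximability of the Worst-Case Error, An Impossibility Result

Let $H$ be a hypergraph with $n$ vertices and $m$ edges, each containing six distinct vertices. Edges may repeat. For $\alpha,\beta>0$, define a flow on $\mathbb R^{n+m}$ by
$$
f(u,v)=\big(\alpha u,\ \beta v+g(u)\big),\qquad g_e(u)=\prod_{i\in e}\tanh u_i.\tag{8}
$$
This is one additive coupling layer with a diagonal rescaling. Let $T$ be binary and $f_0=f_1=f$. Fix any $\mathbb S$ that gives positive probability to $s\ne t$. For example, evidence and intervention may be independent, as in the experiments of Nasr-Esfahany and Kıcıman (2023).

**Theorem 9.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two cases for mechanisms of the form (8).

- **Large error:** for some rotation $R$, the second model $\hat f_0=f$, $\hat f_1=f\circ R$ has error at least $(4-\varepsilon)\sigma^2$.
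- **Small error:** $\mathcal E\le(2+\varepsilon)\sigma^2$.

Under randomized reductions, the same holds when $f$ is also required to be a $(C/\varepsilon^2)$-flow.

*Proof.* Write $p_H(x)=\frac1m\sum_e\prod_{i\in e}x_i$. This polynomial is multilinear, so its minima over $[-1,1]^n$ and $\{\pm1\}^n$ agree.

*Step 1: a problem without right-hand sides.* We claim that for every small $\delta>0$ it is NP-hard to distinguish
$$
\min p_H\le-1+\delta\qquad\text{from}\qquad\min p_H\ge-\delta.\tag{9}
$$

Consider a system of equations $x_ix_jx_k=b$ over $\{\pm1\}$, each in three distinct variables. Let $F(x)$ be the average of $b\,x_ix_jx_k$. Håstad (2001) proved that for every $\eta>0$ it is NP-hard to distinguish $\max F\ge1-\eta$ from $\max F\le\eta$. Since $F$ is odd, the second case means $|F|\le\eta$.

Replace the system by $\lceil1/\eta\rceil$ disjoint copies, which preserves both cases. If $|F(1,\dots,1)|>\eta$, we are in the first case and output a single edge. Otherwise the two right-hand sides are nearly equally frequent. Let $F_+$ and $F_-$ be the averages of $x_ix_jx_k$ over the equations with $b=1$ and $b=-1$. Then
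$$
\big|F-\tfrac12(F_+-F_-)\big|\le\eta .
$$
In the first case, some $x$ has $F_+\ge1-4\eta$ and $F_-\le-1+4\eta$, so $F_+F_-\le-1+8\eta$. In the second case, every $x$ has
$$
F_+F_-\ge-\tfrac14(F_+-F_-)^2\ge-4\eta^2 .
$$

Create an edge of $H$ from each pair of equations that have opposite right-hand sides and disjoint variables. Because of the disjoint copies, at most an $\eta$ fraction of the pairs with opposite right-hand sides is omitted. Hence $|p_H-F_+F_-|\le2\eta$, and $\eta=\delta/10$ proves (9).

*Step 2: the flow.* Let $\Delta$ bound the vertex degrees of $H$. Choose rational $\alpha,\beta$ within a factor two of the largest values satisfying
$$
\alpha^2n\le\delta m,\qquad\beta^2\le\delta,\qquad\beta n\sqrt\Delta\le\delta m.\tag{10}
$$
Let $\kappa=(E\tanh^2Z)^6$ for $Z\sim\mathcal N(0,1)$. The output of $f$ is centered, with variance
$$
\sigma_0^2=\kappa m+\alpha^2n+\beta^2m\in[\kappa m,(\kappa+2\delta)m].
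$$
Both the error and $\sigma^2$ carry the factor $\mathbb S(s\ne t)$, which we drop.

Suppose $p_H(x)\le-1+\delta$ for a sign vector $x$. Let $R$ multiply each $u_i$ by $x_i$, and flip one coordinate of $v$ if needed to make $\det R=1$. This negates at least $(1-\delta/2)m$ coordinates of $g$. The Gaussian input $v$ is centered and independent of $u$, so the error is at least
$$
4\kappa m(1-\delta/2)\ge(4-C\delta)\sigma_0^2 .
$$

Suppose instead that $\min p_H\ge-\delta$. For all $u,u'$,
$$
\langle g(u),g(u')\rangle=m\,p_H\big((\tanh u_i\tanh u_i')_i\big)\ge-\delta m .
$$
The map $z\mapsto(\prod_{i\in e}z_i)_e$ is $\sqrt{6\Delta}$-Lipschitz on $[-1,1]^n$. For standard Gaussian $V$, the Sudakov–Fernique comparison with a linear Gaussian process on this cube gives
$$
E\sup_u\langle g(u),-V\rangle\le\sqrt{6\Delta}\,n .
$$
By (10), every coupling of two standard Gaussian inputs therefore satisfies
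$$
E\langle f(U,V),f(U',V')\rangle\ge-\delta m-\alpha^2n-\beta^2m-2\beta\sqrt{6\Delta}\,n\ge-8\delta m .
$$
Thus $\mathcal E\le(2+16\delta/\kappa)\sigma_0^2$. Taking $\delta=c\varepsilon$ proves the first statement.

*Step 3: bounded distortion.* We sparsify $H$ by the method of Trevisan (2001). Replace each vertex by as many copies as its degree, giving $n'=6m$ vertices. To draw a new edge, choose an old edge uniformly and then a uniform copy of each of its vertices. Every copy is included with probability $6/n'$. For any signs on the copies, the expected monomial is $p_H$ evaluated at the averages of the copies.

Draw $Dn'$ edges independently, where $D=\lceil\delta^{-2}\rceil$. By Hoeffding's inequality, the empirical averages are within $2\delta$ of their expectations for all sign vectors, except with probability $2^{n'+1}e^{-2n'}<0.01$.

Delete every edge containing a vertex of degree greater than $12D$. For a vertex in a given edge, the number of other edges containing it is binomial with mean at most $6D$. Chebyshev's inequality shows that each edge is deleted with probability at most $1/D\le\delta^2$. With probability at least $1-\delta$, at most a $\delta$ fraction is deleted, which changes every average by at most $2\delta$.

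The resulting hypergraph satisfies (9) with $5\delta$ in place of $\delta$. Its degree bound and its ratio of edges to vertices are both $\Theta(\delta^{-2})$. Applying Step 2 to it gives $\alpha=\Theta(\delta^{-1/2})$ and $\beta=\Theta(\delta^{1/2})$. Finally,
$$
\mathrm{Lip}(f)\le\alpha+\beta+\sqrt{6\Delta}=O(\delta^{-1}),\qquad
\mathrm{Lip}(f^{-1})\le\frac1\alpha+\frac1\beta+\frac{\sqrt{6\Delta}}{\alpha\beta}=O(\delta^{-1}).
$$
The distortion is $O(\varepsilon^{-2})$. ∎

Note that the second model in the large-error case differs from the first only by signs. It has the same likelihood and the same Lipschitz constants. The small-error case holds against every ground truth. Theorem 9 therefore applies to any class of second models that allows these sign changes.

## 6 A Practical Approach

For a single query with intervention $t$, suppose $f_t$ is a bi-Lipschitz flow. Let $\Sigma_t$ and $\mathsf h_t$ be the covariance and entropy of $P_t$. Equation (1) and Lemmas 6 and 7 give
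$$
2\sigma_t^2+\max\left\{\frac{\operatorname{tr}(\Sigma_t^2)}{8\,\mathrm{Lip}(f_t)^2},\ \frac{d\,e^{2\mathsf h_t/d}}{\pi e}\right\}\ \le\ \mathcal E\ \le\ 4\sigma_t^2 .
$$
Here $\mathsf h_t$ is the expected negative log-likelihood of a perfectly fitted first model. No second model is needed.

Say that a method has *factor $\rho$* if it returns an interval $[a,\rho a]$ containing $\mathcal E$. A randomized method must succeed with probability at least $0.9$.

**Corollary 10.**

(a) Given $\sigma^2$, factor 2 is achievable for all bijective mechanisms. Unless P = NP, no deterministic polynomial-time method achieves a smaller constant factor.

(b) For a single query on an $L$-flow, sampling achieves factor $2-1/(3L)$ with $\mathrm{poly}(L)$ evaluations of the flow. Unless NP ⊆ BPP, for every sufficiently large fixed $L$, no randomized polynomial-time method achieves factor $2-C/\sqrt L$.

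*Proof.* Any factor below $(4-\varepsilon)/(2+\varepsilon)$ separates the two cases of Theorem 9, where $\sigma^2$ is known explicitly. This gives both hardness statements, using $\varepsilon=\Theta(L^{-1/2})$ in (b). Proposition 4 gives factor 2.

In (b), Theorem 5 gives factor $2/(1+1/(4L))\le2-2/(5L)$ if $\sigma_t^2$ is known. For independent outputs $Y,Y'$, the variable $\frac12|Y-Y'|^2$ has mean $\sigma_t^2$ and second moment $O(L^4\sigma_t^4)$. By Chebyshev's inequality, $O(L^6)$ samples estimate $\sigma_t^2$ to relative error $c/L$, which suffices. ∎

## 7 Concluding Remarks

When only bijectivity is assumed, the worst-case counterfactual error of a DSCM is small exactly when its conditional variance is small. Unless P = NP, no efficient search for a disagreeing model can guarantee a better constant factor than the variance already provides. For flows of distortion $L$ and split queries, the least possible error is $(2+\Theta(1/L))\sigma^2$.

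Two points remain open. For fixed $L$, we locate the best efficient factor only between $2-C/\sqrt L$ and $2-1/(3L)$. Also, Theorem 5 bounds the distortion of the learned model alone. If the ground truth must also be an $L$-flow, Theorem 9 still applies, but our lower bound is the weaker one in Proposition 4(b).

## References

- J. Altschuler and E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. *Discrete Optimization*, 2021.
- R. Balestriero, Y. LeCun, and K. Varaku. Counterfactual world models: JEPAs that reason about "what if". arXiv:2611.24778, 2026.
- M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and PDE*, 2003.
- R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability*, 2020.
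- M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electronic Communications in Probability*, 2018.
- J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.
- J. Heckman, J. Smith, and N. Clements. Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 1997.
- V. Melnychuk, D. Frauen, and S. Feuerriegel. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*, 2023.
- A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.
- A. Nasr-Esfahany and E. Kıcıman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.
- N. Pawlowski, D. C. Castro, and B. Glocker. Deep structural causal models for tractable counterfactual inference. *NeurIPS*, 2020.
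- F. De Sousa Ribeiro, A. Santhirasekaram, and B. Glocker. Counterfactual identifiability via dynamic optimal transport. *NeurIPS*, 2025.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
- B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan. Discrete optimal transport with independent marginals is #P-hard. *SIAM Journal on Optimization*, 2023.
- L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.
- C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
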